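# Blending Exploration and Apprenticeship with an Optimal Number of Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many demonstrations a teacher must give to a student that may also explore for polynomially many episodes. Walsh, Hewlett and Morrison bounded this number by an unspecified polynomial in $1/\epsilon$, $1/\delta$, the horizon, and the number $P$ of pessimistic mistakes made by the student's model learner. We improve their theorem in two ways. First, the polynomial becomes $(1+10/k)(P+k\ln(7/\delta))/\epsilon$ for any fixed $k\ge2$. This is optimal, including the leading constant as $k$ grows. Second, $P$ need only count the mistakes of a learner that receives *noise-free* labels, although no such labels are ever available to the student. This count can be smaller by an unbounded factor. We also show that a teacher who only watches the student's returns can secure a cumulative guarantee with nearly the same number of demonstrations.

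## 1 Introduction

An agent in a stochastic domain faces two difficulties. It must find the few useful actions among exponentially many, and it must gather enough samples to tell their effects from noise. A teacher is indispensable for the first task. It is natural to ask whether the teacher must also pay for the second.

In the framework of Walsh, Hewlett and Morrison [1], the student announces its expected utility, and the teacher demonstrates only if the announcement is too low. Their main theorem bounds the demonstrations by a polynomial in $1/\epsilon$, $1/\delta$, $1/(1-\gamma)$ and the number of pessimistic mistakes of the student's model learner. That learner sees noisy samples, so it may repeat one mistake many times before it can justify changing its mind. Every repetition counts against the teacher.

We show that the cost of noise can be moved to the student. Consider an imaginary learner that is told the expected label, to high precision, after each prediction, and let $P$ be its number of pessimistic mistakes. Our student sees only ordinary samples, yet needs about $P/\epsilon$ demonstrations. The horizon, the noise and all the learner's other errors have no further effect on this number. The teacher may be stochastic and suboptimal, the start states may be adversarial, and the rule for intervening is the one in [1].

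We then prove a matching lower bound, apply the result to domains with hidden pre-conditions, and show how to do without communication. Our results concern interaction only: the student we construct may take exponential time.

## 2 Background

We build on apprenticeship learning [2], KWIK learning [3], and their combination [1, 4].

### 2.1 MDPs and KWIK-MBP Learning

The environment is an unknown MDP from a known class. It has finite but arbitrarily large state and action sets $S$ and $A$, horizon $H$, and discount $\gamma\in(0,1]$. Taking action $a$ in state $s$ produces a random *outcome* $o=(r,s')$. Rewards are nonnegative and scaled so that every trajectory of at most $H$ steps has discounted return in $[0,1]$. Infinite-horizon problems reduce to this case by scaling and truncating at $H=O(\log(1/\epsilon)/(1-\gamma))$.

As in value-targeted regression [5], our learners predict Bellman backups. A *query* is a triple $x=(s,a,V)$, and its target is
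$$f(x)=\min\{1,\ \mathbb E[r+\gamma V(s')\mid s,a]\}.$$
Here $V$ ranges over all functions $S\to[0,1]$, or over any smaller family containing every value function that our planner can compute.

**Definition 1.** A *learner* is a deterministic map from a list of examples and a query to a prediction in $[0,1]\cup\{\perp\}$. In each round an adversary picks $x$, the learner predicts, a fresh outcome $o$ is drawn, and $(x,o)$ is appended to the list. The adversary knows the MDP and the past, may randomize, and may stop.

At accuracy $\eta$, a prediction $y\neq\perp$ is a *mistake* if $|y-f(x)|>\eta$, and a *pessimistic mistake* if $y<f(x)-\eta$. The learner is *KWIK-MBP with bounds $(K,M,P)$* if, for every MDP in the class and every adversary, with probability at least $1-\delta_0$ it predicts $\perp$ at most $K$ times and makes at most $M$ mistakes, at most $P$ of them pessimistic.

Transition and reward learners with accuracy $\eta/2$, in total variation and absolute error respectively, give such a learner. Pessimism is defined in [1] through a mistake's effect on the value of some policy. We use the one-step form above, which avoids apportioning blame among several errors. On either reading, our $P$ is at most the total mistake bound of those model learners.

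### 2.2 Apprenticeship Learning with Value Communication

In each episode an adversary chooses a start state $s_0$ based on the past. The student chooses a policy $\pi_A$ and announces a number $U_A$. Let $V_A$ and $V_T$ be the expected returns from $s_0$ of the student's and the teacher's policies. The teacher's policy is arbitrary and may change between episodes. For a fixed integer $k\ge2$, the teacher provides a *trace*, that is, one rollout of its policy from $s_0$, exactly when
$$V_T-\tfrac{k-1}{k}\epsilon>U_A. \tag{1}$$
The student then runs $\pi_A$. The episode is *bad* if $V_A<V_T-\epsilon$.

A *Teacher Interaction* (TI) bound [1] limits the number of traces, subject to polynomially many bad steps between traces. We will bound the total number of bad episodes over the infinite run, which suffices.

## 3 Teaching by Demonstration with Imagined Hints

We first define the quantity that will control the TI bound, and then describe the student.

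### 3.1 The Hinted Protocol

**Definition 2.** A *hinted learner* with bounds $(K,M,P)$ is as in Definition 1, except that the appended example is $(x,o,z)$. The *hint* $z\in[0,1]$ is chosen by the adversary subject to $|z-f(x)|\le\eta/2$.

Every KWIK-MBP learner is a hinted learner that ignores its hints, so allowing hints never increases the best achievable $P$. It can decrease it enormously.

**Example 1.** Let $H=1$, $\eta<\epsilon\le1/4$ and $\delta_0\le1/4$. There are $2^b$ actions with Bernoulli rewards. An unknown action $\theta$ has mean $1/2+2\epsilon$ and the others have mean $1/2$. A hinted learner predicts $1/2$ until a hint identifies $\theta$, so it has bounds $(0,1,1)$.

Now take any unhinted learner with bounds $(K,M,P)$, and present each action $P+1$ times in a row. *Flag* an action if some prediction on it is $\perp$ or exceeds $1/2+\eta$. Let $E_\theta$ be the event that $\theta$ is among the first $K+M+1$ flagged actions.

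If $\theta$ is the special action, then $E_\theta$ has probability at least $3/4$. Indeed, failing to flag $\theta$ costs $P+1$ pessimistic mistakes, and each other flag costs a mistake or a $\perp$. If instead all rewards are fair coins, some $E_\theta$ has probability at most $(K+M+1)2^{-b}$. The KL divergence from the first data distribution to the second is at most $16\epsilon^2(P+1)$. Data processing therefore gives
$$16\epsilon^2(P+1)\ \ge\ \tfrac34\ln\frac{2^b}{K+M+1}-\ln2 .$$
Thus every unhinted learner with $K+M$ polynomial in $b$ has $P=\Omega(b/\epsilon^2)$, against $P=1$ with hints.

### 3.2 Mixing Guesses and Corrections

Fix $\epsilon,\delta\in(0,1)$ and set
$$\delta_0=\delta/7,\qquad \ell=\ln(7/\delta),\qquad \eta=1/\lceil4kH/\epsilon\rceil,\qquad Z=\{0,\eta,2\eta,\dots,1\}.$$
The student uses two learners, and reads $\perp$ as the prediction $1$ for both.

* The first is a hinted learner with accuracy $\eta$ and bounds $(K,M,P)$.
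* The second, the *grader*, is any ordinary KWIK-MBP learner with accuracy $\eta/2$. Let $C$ bound its mistakes and $\perp$ predictions together. It *errs* when its prediction is off by more than $\eta/2$.

The existence of a grader is the learnability assumption of [1], and one learner may fill both roles. Without loss of generality $C\ge1$ and $K+M\ge1$. Given an integer trace budget $n$, put
$$B=nH|Z|,\quad \beta=B^k,\quad \alpha=\frac1{nH\beta},\quad \rho=\frac1{C+1},\quad \kappa=\frac1{K+M+1},\quad m=\frac{P\ln B+\ell+4}{\alpha\rho\kappa}.$$

The student maintains a weighted *committee* of copies of the hinted learner. Member $i$ has its own example list, a weight $w_i$, and predictions $y_i(x)$. Let $W$ be the total weight. The committee's prediction $u(x)$ is the largest $y$ such that the members predicting at least $y$ have weight at least $\alpha W$. Hence
$$\sum_{i:\,y_i(x)\ge u(x)}w_i\ \ge\ \alpha W\ >\ \sum_{i:\,y_i(x)>u(x)}w_i. \tag{2}$$

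**Algorithm 1: Committee-Agent with Value Communication**

Start with one member, which has an empty list and weight $1$. In each episode, with $u$ and the $y_i$ fixed at their start-of-episode values:

1. Set $U_H=0$ and $U_h(s)=\max_a u(s,a,U_{h+1})$ for $h=H-1,\dots,0$. Let $\pi_A$ be the greedy policy and announce $U_A=U_0(s_0)$. For any trajectory in this episode, write $x_h=(s_h,a_h,U_{h+1})$ and let $o_h$ be the outcome of step $h$.
2. **If a trace is given**, use its steps as follows.
   * For every existing member $i$, step $h$ and $z\in Z$, create a child of weight $w_i/B$ by appending $(x_h,o_h,z)$ to a copy of $i$'s list.
   * Multiply by $\beta$ the weight of each old member that has $y_i(x_h)>u(x_h)$ for at least one $h$.
   * Run $\pi_A$ with no further update.
3. **Otherwise**, run $\pi_A$ and pass each step to the grader. Let $g_h$ be its prediction for $x_h$, made before it sees $o_h$. If $u(x_h)>g_h+3\eta/2$ for some $h$, make a *correction* at the first such step.
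   * For each member with $y_i(x_h)\ge u(x_h)$, create a child of weight $\rho(1-\kappa)w_i$ with $(x_h,o_h,g_h)$ appended. Then multiply $w_i$ by $1-\rho$.

On a trace, the student guesses the missing hint. It also promotes every member that thinks unusually well of something the teacher did, without waiting for statistical evidence. Any resulting overconfidence is corrected in the student's own episodes, where the grader supplies hints. Each of these hints reaches only a $\rho$ fraction of a member's weight, so all the grader's errors together cost only a constant factor.

## 4 Teaching by Demonstration with the Fewest Traces

### 4.1 Theoretical Properties

The idea of the analysis is that each trace exposes an underestimate with probability about $\epsilon$. When that happens, a member with correct hints either gains a factor $\beta$ in weight or spends one of its $P$ pessimistic mistakes. The total weight stays bounded, so this cannot happen much more than $P$ times.

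**Definition 3.** A step is *underrated* if $u(x_h)<f(x_h)-\eta$ and *overrated* if $u(x_h)>f(x_h)+2\eta$. A trace is *revealing* if it contains an underrated step. An episode is *exploratory* if it has no trace and the student's trajectory contains an overrated step.

**Theorem 1.** *Let*
$$n^*=\Big(1+\frac{10}k\Big)\frac{P+k\ln(7/\delta)}{\epsilon},$$
*where $P$ is the pessimistic mistake bound of the hinted learner. Run Algorithm 1 with $n=\lfloor n^*\rfloor+1$ under rule (1). With probability at least $1-\delta$, the entire run contains at most $n^*$ traces and at most $n^*+4k(m+C+\ell)/\epsilon$ bad episodes. For fixed $k$, the latter is polynomial in $K$, $M$, $C$, $H$, $1/\epsilon$ and $\log(1/\delta)$.*

The proof uses three lemmas. The first is standard.

**Lemma 1.** *Let $Y_t\in\{0,1\}$ be adapted, with conditional means $\mu_t$, and let $j>0$. Each of the following holds with probability at least $1-\delta_0$, simultaneously for all partial sums:*
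$$\text{(a)}\ \ \sum\mu_t\le(1+\tfrac1j)\Big(\sum Y_t+j\ell\Big),\qquad \text{(b)}\ \ \sum Y_t\le(1+\tfrac1j)\Big(\sum\mu_t+j\ell\Big).$$

*Proof.* For real $\theta$, the process $\exp(\theta\sum Y_t-(e^\theta-1)\sum\mu_t)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it ever exceeds $e^\ell$ with probability at most $\delta_0$. For (a), take $\theta=-1/j$ and use $1-e^{-1/j}\ge1/(j+1)$. For (b), take $\theta=\ln(1+1/j)\ge1/(j+1)$. □

The second is a one-sided version of the simulation lemma used in [1, 2].

**Lemma 2.** *In any episode, let $p$ be the probability that a teacher rollout contains an underrated step. Let $p'$ be the probability that a rollout of $\pi_A$ contains an overrated step. Then*
$$V_T-U_A\le p+\frac{\epsilon}{4k},\qquad U_A-V_A\le p'+\frac{\epsilon}{2k}.$$

*Proof.* Given a teacher history up to $s_h$, let $v_h$ be the expected remaining return and $p_h$ the probability of an underrated step at or after $h$. We show by backward induction that
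$$v_h\le U_h(s_h)+(H-h)\eta+p_h.$$
This is trivial at $h=H$. For $h<H$, it suffices to prove it after also conditioning on $a_h$. If step $h$ is underrated, then $p_h=1\ge v_h$. Otherwise the induction hypothesis gives
$$v_h\le\mathbb E[r+\gamma U_{h+1}(s')]+(H-h-1)\eta+p_h .$$
Since $v_h\le1$, we may replace the expectation by $f(x_h)$, and $f(x_h)\le u(x_h)+\eta\le U_h(s_h)+\eta$.

For the student, with the analogous notation, we show $v_h\ge U_h(s_h)-2(H-h)\eta-p'_h$. If step $h$ is overrated, the right side is at most $0$. Otherwise
$$\mathbb E[r+\gamma U_{h+1}(s')]\ge f(x_h)\ge u(x_h)-2\eta=U_h(s_h)-2\eta,$$
and the induction hypothesis applies. Finally, take $h=0$ and use $H\eta\le\epsilon/(4k)$. □

The third lemma carries the main argument.

**Lemma 3.** *Let the teacher decide on traces by any rule that acts before the episode's outcomes are drawn. With probability at least $1-3\delta_0$, at the end of every episode by which at most $n$ traces have been given:*

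*(i) at most $(1+1/k)P+\ell$ traces have been revealing;*

*(ii) at most $m+C$ episodes have been exploratory.*

*Proof.* Let $N_{\rm rev}$ and $N_{\rm cor}$ count the revealing traces and the corrections so far.

**The total weight.** On a trace, the children add weight $H|Z|W/B=W/n$. By (2), the promotions add at most $\beta H\alpha W=W/n$. A correction removes a $\rho\kappa$ fraction of the affected weight, and by (2) the affected weight is at least $\alpha W$. So while there have been at most $n$ traces,
$$W\le\exp(2-\alpha\rho\kappa N_{\rm cor}). \tag{3}$$

**A marked member.** For the analysis only, we move a marker through the committee, starting at the initial member. Its moves use the true $f$ and private coins, and do not affect the run. Let $\Pi$ be the product of the probabilities of the marker's coin results so far. Put $R=w_i/\Pi$, where $i$ is the marked member, so that initially $R=1$. The cases are as follows.

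* *A revealing trace whose first underrated step $h$ has $y_i(x_h)>u(x_h)$.* The marker stays, and $R$ is multiplied by $\beta$.
* *A revealing trace whose first underrated step $h$ has $y_i(x_h)\le u(x_h)$.* The marker moves to the child for step $h$ and a point $z\in Z$ nearest to $f(x_h)$. Then $R$ is divided by $B$. Since $y_i(x_h)<f(x_h)-\eta$, member $i$'s prediction on the appended example is a pessimistic mistake.
* *A correction that affects $i$, at a step where the grader errs.* The marker stays, and $R$ is multiplied by $1-\rho$.
* *A correction that affects $i$, at a step where the grader does not err.* With probability $1-\rho$ the marker stays, and $R$ is unchanged. With probability $\rho$ it moves to the child, and $R$ is multiplied by $1-\kappa$. Since $y_i(x_h)\ge u(x_h)>g_h+3\eta/2\ge f(x_h)+\eta$, member $i$'s prediction on the appended example is a mistake or $\perp$.
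* *Any other episode.* The marker stays, and $R$ does not decrease.

Every hint in the marked list is within $\eta/2$ of its target. Moreover, whether a step joins that list can be decided before its outcome is drawn, because each condition above depends only on $f$, the history through $a_h$, and a private coin. Hence the marked list is generated by a legal adversary for Definition 2. This adversary simulates the whole interaction and submits exactly the steps at which the marker moves. Likewise, the grader's inputs come from a legal adversary for Definition 1.

So with probability at least $1-2\delta_0$, over the whole run, the marker moves at most $P$ times on traces and at most $K+M$ times on corrections, and the grader errs at most $C$ times. Let $N_{\rm mov}\le\min\{P,N_{\rm rev}\}$ count the moves on traces so far. Both $(1-\rho)^C$ and $(1-\kappa)^{K+M}$ are at least $1/e$, so at the end of every episode
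$$R\ge e^{-2}\beta^{N_{\rm rev}-N_{\rm mov}}B^{-N_{\rm mov}}. \tag{4}$$

**Comparing the two.** Let $\tau$ be the first episode at whose end there have been at most $n$ traces and either $N_{\rm rev}>(1+1/k)P+\ell$ or $N_{\rm cor}>m$. This time does not depend on the marker's coins.

Condition on a run with $\tau<\infty$. A member's ancestors and their creation times determine the marker's path to it, so distinct sequences of coin results end at distinct members. Each sequence has probability $\Pi$. Therefore $\mathbb E[R_\tau\mid\text{run}]$ is the total weight of the members the marker can reach, which is at most $W_\tau$. By Markov's inequality,
$$\Pr[\tau<\infty\text{ and }R_\tau>e^\ell W_\tau]\le\delta_0 .$$

Outside the three failure events, if $\tau<\infty$ then (3) and (4) give, at time $\tau$,
$$k(N_{\rm rev}-N_{\rm mov})\ln B+\alpha\rho\kappa N_{\rm cor}\le N_{\rm mov}\ln B+\ell+4 .$$
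Both terms on the left are nonnegative. Thus $N_{\rm cor}\le m$ and
$$N_{\rm rev}\le(1+\tfrac1k)P+\frac{\ell+4}{k\ln B}\le(1+\tfrac1k)P+\ell,$$
using $k\ln B\ge2\ln9>4$ and $\ell>4/3$. This contradicts the definition of $\tau$. So $\tau=\infty$, which proves (i) and bounds the corrections by $m$.

At an overrated step of an exploratory episode, either the grader errs or $u(x_h)>g_h+3\eta/2$. Every exploratory episode therefore contains a grader error or a correction, which proves (ii). □

*Proof of Theorem 1.* Assume the conclusions of Lemma 3, of Lemma 1(a) with $j=k$ for revealing traces, and of Lemma 1(a) with $j=1$ for exploratory episodes. Together they fail with probability at most $5\delta_0$.

By (1) and Lemma 2, each trace is revealing with conditional probability at least $(1-\frac5{4k})\epsilon$. If an $n$th trace were given, then at the end of its episode
$$n\Big(1-\frac5{4k}\Big)\epsilon\le(1+\tfrac1k)\Big((1+\tfrac1k)P+\ell+k\ell\Big)=(1+\tfrac1k)^2(P+k\ell).$$
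Expanding both sides shows that, for $k\ge2$,
$$(1+\tfrac1k)^2\le(1+\tfrac{10}k)(1-\tfrac5{4k}). \tag{5}$$
Hence $n\le n^*$, a contradiction. There are therefore at most $n^*$ traces, and Lemma 3 applies throughout the run.

A bad episode without a trace has $U_A\ge V_T-\frac{k-1}k\epsilon>V_A+\epsilon/k$. By Lemma 2 it is exploratory with conditional probability at least $\epsilon/(2k)$. These probabilities sum to at most $2(m+C+\ell)$, so there are at most $4k(m+C+\ell)/\epsilon$ such episodes. □

At $k=2$ the TI bound is $6(P+2\ell)/\epsilon$. Larger $k$ brings the coefficient of $P/\epsilon$ toward $1$, at the price of a higher degree in the exploration polynomial.

### 4.2 A Matching Lower Bound

The coefficient cannot go below $1$, even with unlimited messages from the student and a teacher who signals through the timing of its traces.

**Theorem 2.** *Fix $P\ge1$, $n\ge0$ and $\epsilon,\delta\in(0,1)$ with $\Pr[\mathrm{Bin}(n,\epsilon)<P]>\delta$, and fix a polynomial $N$. For all large $b$ there are a class with $H=2$ and $b$-bit actions that has a KWIK-MBP learner with bounds $(0,P,P)$, a start-state adversary, and optimal teacher policies, with the following property. For every student and every rule for timing traces, on some MDP in the class, with probability greater than $\delta$ there are more than $n$ traces or more than $N(b)$ bad episodes.*

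*Proof.* Choose $\epsilon'\in(\epsilon,1)$ with $\Pr[\mathrm{Bin}(n,\epsilon')<P]>\delta$. Put $\nu=1-\epsilon/\epsilon'$ and $\gamma=1$.

There are $P$ start states. From the $j$th, every action leads to lock $j$ with probability $\epsilon'$, and otherwise to a terminal state. At lock $j$, an unknown action $c_j\in\{0,1\}^b$ pays $1$. All other rewards are $0$, and all actions at a lock terminate. A learner that predicts no reward until it sees $c_j$ pay has bounds $(0,P,P)$. The teacher plays a fixed first action and then $c_j$, so $V_T=\epsilon'$.

Draw the $c_j$ independently and uniformly. A lock is *shown* once a trace has visited it. The adversary starts each episode in front of the first unshown lock, or the last lock if all are shown. Let $J=\lceil N(b)\rceil+P$. The student *guesses* lock $j$ if, in one of the first $J$ episodes, it starts in front of that lock, acts while the lock is unshown, and either plays $c_j$ there or uses a policy that would do so with probability at least $\nu$ on arrival.

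Fix $j$, the other combinations, the student's random bits, and the environment's coins. Index the coins separately for successive traces and successive student rollouts. For a set $\sigma$ of at most $n$ of the first $J$ episodes, simulate the interaction with traces exactly at $\sigma$ and with lock $j$ never paying, until lock $j$ is shown. This simulation does not involve $c_j$, and at most $J(1+1/\nu)$ values of $c_j$ would count as guessed in it. A true run with trace set $\sigma$ agrees with it up to the first guess of lock $j$. A union bound over $j$ and $\sigma$ gives
$$\Pr[\text{at most $n$ traces and some guess}]\le P(J+1)^{n+1}(1+1/\nu)2^{-b},$$
which tends to $0$ as $b$ grows.

For large $b$, then, with probability greater than $\delta$ this event fails and fewer than $P$ of the first $n$ trace coins lead to a lock. Suppose that in addition there are at most $n$ traces. Then some lock is never shown, and in all but $P-1$ of the first $J$ episodes the student faces an unshown lock without guessing it. In those episodes $V_A<\epsilon'\nu=V_T-\epsilon$, so more than $N(b)$ episodes are bad. Averaging over the $c_j$ yields a single MDP. □

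A median of $\mathrm{Bin}(n,\epsilon)$ is at most $\lceil n\epsilon\rceil$ [6], and $(1-\epsilon)^n\ge e^{-2\epsilon n}$ for $\epsilon\le1/2$. So for $\epsilon\le1/2$ and $\delta<1/2$, every general TI bound in terms of $P$, $\epsilon$ and $\delta$ is at least
$$\max\Big\{\frac{P-1}\epsilon,\ \frac{\ln(1/\delta)}{2\epsilon}\Big\}.$$
The optimal bound is therefore $\Theta((P+\log(1/\delta))/\epsilon)$, and the infimum of the achievable coefficients of $P/\epsilon$ is exactly $1$.

### 4.3 Domains with Hidden Pre-conditions

Graders are easy to obtain, by the standard analysis of exponential weights.

**Lemma 4.** *Every finite class $\mathcal M$ has a grader with $C\le64\eta^{-2}\ln(|\mathcal M|/\delta_0)$.*

*Proof.* Let $Y=(r+\gamma V(s'))/2\in[0,1]$, and let $\phi_D(x)$ be its mean in the MDP $D$. Give $D$ the weight $\exp(-\sum_t(\phi_D(x_t)-Y_t)^2)$. Predict twice the weighted mean of the $\phi_D(x)$, clipped at $1$.

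Let $\Phi\ge1$ be the total weight divided by the weight of the true MDP. If $\phi_D(x)$ is off by $\Delta$, Hoeffding's lemma shows that $D$'s term in $\Phi$ is multiplied in expectation by at most $e^{-\Delta^2/2}\le1-\Delta^2/4$. Let $e_t$ be the error of the weighted mean. By Jensen's inequality, $\Phi\exp(\sum e_t^2/4)$ is a supermartingale starting at $|\mathcal M|$. Ville's inequality gives $\sum e_t^2\le4\ln(|\mathcal M|/\delta_0)$ with probability at least $1-\delta_0$. Each error of the grader requires $|e_t|>\eta/4$. □

In Example 1, Theorem 1 now gives $O(\log(2/\delta)/\epsilon)$ traces for every $b$, whereas the parameter in the theorem of [1] is $\Omega(b/\epsilon^2)$.

The same holds for a generalization of the blocks world in [1]. Partition the state-action pairs among $d$ operators. Each operator has an unknown *pre-condition*, which is a subset of its pairs. It comes from a known intersection-closed family whose chains of nonempty sets have at most $L$ members. Where the pre-condition fails, outcomes follow a known default law. Where it holds, they follow an unknown law from a class learnable with bounds $(K,0,0)$. The two laws may overlap arbitrarily, so an outcome need not reveal whether the pre-condition held.

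**Corollary 1.** *Every finite class $\mathcal M$ of this form has TI bound $(1+10/k)(dL+k\ell)/\epsilon$. For fixed $k$, the number of bad episodes is polynomial in $d$, $L$, $K$, $\log|\mathcal M|$, $H$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* We use the closure algorithm [7] as the hinted learner. For each operator it keeps the smallest set in the family containing all *certified* pairs, initially the empty set. Queries inside this set go to the $(K,0,0)$ learner. Outside it, the learner predicts the default backup $f_0(x)$ and certifies the pair if $|z-f_0(x)|>\eta/2$.

With valid hints, every certified pair satisfies the true pre-condition, and hence so does the whole closure. A mistake outside the closure has $|f(x)-f_0(x)|>\eta$, so it triggers a certification and strictly enlarges the closure. This gives bounds $(K,dL,dL)$. Apply Lemma 4 and Theorem 1. □

Conjunctions over $b$ Boolean features have $L=b+1$. So do affine subspaces of $\mathbb F_q^b$, although the logarithm of their number is $\Theta(b^2\log q)$.

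## 5 Teaching a Silent Student

Communication is relaxed in [1] by letting the teacher watch many episodes from a *fixed* start state. We now allow adversarial start states. The student runs Algorithm 1 but announces nothing. The teacher knows its own value $V_{T,t}$ in episode $t$ and afterwards sees the student's realized return $G_t$. The guarantee here is cumulative, rather than a count of bad episodes.

Let $n^\circ=(1+16/k)(P+3k\ell)/\epsilon$, run the student with $n=\lfloor n^\circ\rfloor+1$, and put
$$\Lambda=(1+\tfrac1k)^2(P+2k\ell),\qquad \bar q=\frac1{4(m+C+\ell)},\qquad \lambda=\bar q/\Lambda .$$
In episode $t$ the teacher gives a trace with probability $\tilde q_t=\min\{q_t,\bar q\}$, where
$$q_1=\lambda,\qquad q_{t+1}=q_t(1+\lambda X_t),\qquad X_t=V_{T,t}-G_t-(1-\tfrac1{4k})\epsilon .$$

**Theorem 3.** *With probability at least $1-\delta$, at most $n^\circ$ traces are ever given, and for every $J$,*
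$$\sum_{t\le J}(V_{T,t}-G_t)\le\epsilon J+\frac{\ln\Lambda}\lambda .$$
*For fixed $k$, the last term is polynomial in the parameters listed in Theorem 1.*

*Proof.* Since $m\ge4|Z|\ge16k/\epsilon$, we have $\lambda\le\bar q\le\epsilon/(64k)$. Also $|X_t|\le2$, so every $q_t$ is positive.

Assume the three conclusions used in the proof of Theorem 1, and that of Lemma 1(b) with $j=k$ for the trace indicators. Assume also that, for all partial sums,
$$\sum\tilde q_t(V_{A,t}-G_t)\le\ell+\tfrac18\sum\tilde q_t^2 .$$
This last event has probability at least $1-\delta_0$, by Hoeffding's lemma and Ville's inequality. The total failure probability is at most $7\delta_0=\delta$.

We show by induction on $J$ that $q_1,\dots,q_{J+1}\le\bar q$ and that the first $J$ episodes contain at most $n^\circ$ traces. This is clear for $J=0$. If it holds for $J-1$, then $\tilde q_t=q_t$ for $t\le J$, and Lemma 3 applies through episode $J$. Let $Q=\sum_{t\le J}q_t$, and let $p_t,p'_t$ be the probabilities of Lemma 2 in episode $t$. That lemma gives
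$$X_t\le p_t+p'_t+(V_{A,t}-G_t)-(1-\tfrac1k)\epsilon .$$
Episode $t$ has a revealing trace with conditional probability $q_tp_t$, and is exploratory with conditional probability $(1-q_t)p'_t$. Summing over $t\le J$,
$$\sum q_tp_t\le(1+\tfrac1k)^2(P+k\ell),\qquad \sum q_tp'_t\le2\bar q\sum(1-q_t)p'_t\le1,$$
$$\sum q_t(V_{A,t}-G_t)\le\ell+\frac{\epsilon Q}{4k}.$$
The update rule telescopes to $\sum q_tX_t=q_{J+1}/\lambda-1$. Therefore
$$\frac{q_{J+1}}\lambda+\Big(1-\frac5{4k}\Big)\epsilon Q\le(1+\tfrac1k)^2(P+k\ell)+\ell+2\le\Lambda .$$
So $q_{J+1}\le\bar q$, and (5) gives $Q\le(1+10/k)(P+2k\ell)/\epsilon$. The number of traces is at most $(1+1/k)(Q+k\ell)\le n^\circ$, which completes the induction.

Finally, $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, so
$$\ln\Lambda\ge\ln(q_{J+1}/q_1)\ge\lambda\sum_{t\le J}X_t-4\lambda^2J .$$
Rearrange and use $4\lambda\le\epsilon/(4k)$. □

The lower bound extends to this criterion. In the proof of Theorem 2 the student's total shortfall is at least $\epsilon'J-P$, which exceeds $\epsilon J+N(b)$ if we instead choose $J=\lfloor(N(b)+P)/(\epsilon'-\epsilon)\rfloor+1$.

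## 6 Related Work and Conclusions

The closest work is [1], from which we take the protocol, the TI criterion and the focus on pessimistic mistakes. The observation that a model need only be accurate on the teacher's and the student's trajectories appears in [8, 2, 9]. Supervised trade-offs between mistakes and abstentions are studied in [4, 10].

Several of our tools are borrowed. Running weighted copies of a learner on guessed or doubtful labels is the technique of Cesa-Bianchi et al. [11] and Auer and Long [12]; see also [13]. Lopsided votes that exchange one kind of error for another appear in [14, 4]. Raising the weight of dissenters without seeing a label resembles the updates of [15, 16]. The marker is a version of the spine argument for branching processes [17], and the teacher's update in Section 5 has the form of Prod [18]. Our contribution is to combine guessed hints with diluted corrections so that the trace count depends on the hinted $P$ and not on $K$, $M$ or $C$.

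Recent imitation learning results reach $1/\epsilon$ demonstrations for deterministic experts in a finite policy class [19], for optimal demonstrators in contextual bandits with a finite reward class [16], and for a regularized objective [20]. For general teachers, the worst-case bounds of [19, 16, 21] scale as $1/\epsilon^2$. Those students do not observe rewards, so the settings differ from ours. With rewards observed, Theorem 1 gives the $1/\epsilon$ rate for every teacher, with unknown dynamics and adversarial start states, and with no class size or covering number in the trace bound.

Three limitations remain. The student needs upper bounds on $K$, $M$, $P$ and $C$. The committee can grow exponentially. The lower bound is a worst case over classes with a given $P$, so particular classes may need fewer traces. Within these limits, the teacher's burden is settled: about $1/\epsilon$ demonstrations for each pessimistic mistake that would remain if labels were noise-free.

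## References

[1] T. J. Walsh, D. Hewlett, and C. T. Morrison. Blending autonomous exploration and apprenticeship learning. In *NIPS*, 2011.

[2] T. J. Walsh, K. Subramanian, M. L. Littman, and C. Diuk. Generalizing apprenticeship learning across hypothesis classes. In *ICML*, 2010.

[3] L. Li, M. L. Littman, T. J. Walsh, and A. L. Strehl. Knows what it knows: A framework for self-aware learning. *Machine Learning*, 82, 2011.

[4] A. Sayedi, M. Zadimoghaddam, and A. Blum. Trading off mistakes and don't-know predictions. In *NIPS*, 2010.

[5] A. Ayoub, Z. Jia, C. Szepesvári, M. Wang, and L. F. Yang. Model-based reinforcement learning with value-targeted regression. In *ICML*, 2020.

[6] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

[7] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning nested differences of intersection-closed concept classes. *Machine Learning*, 5, 1990.

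[8] P. Abbeel and A. Y. Ng. Exploration and apprenticeship learning in reinforcement learning. In *ICML*, 2005.

[9] S. Ross and J. A. Bagnell. Agnostic system identification for model-based reinforcement learning. In *ICML*, 2012.

[10] C. Zhang and K. Chaudhuri. The extended Littlestone's dimension for learning with mistakes and abstentions. In *COLT*, 2016.

[11] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25, 1996.

[12] P. Auer and P. M. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 36, 1999.

[13] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[14] D. P. Helmbold, N. Littlestone, and P. M. Long. Apple tasting. *Information and Computation*, 161, 2000.

[15] Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv:2410.10404, 2024.

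[16] N. Joshi, G. Li, S. Bhandari, S. P. Kasiviswanathan, C. Ma, and N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

[17] R. Lyons, R. Pemantle, and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability*, 23, 1995.

[18] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

[19] D. J. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

[20] H. Zhou, S. Li, A. Braverman, and W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

[21] S. Li et al. Near-optimal second-order guarantees for model-based adversarial imitation learning. arXiv:2510.09487, 2025.
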